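# The Price of Transparency in Fair Sortition

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly can be drawn in public by listing $m$ quota-feasible panels and choosing one uniformly. Flanigan, Kehne and Procaccia bounded the fairness lost in this way under two objectives, Nash welfare and Maximin. We give matching upper and lower bounds on both worst-case losses, for panels of size $k\ge2$ and pools of size $n\ge2k$. Up to absolute constants, the losses are, respectively,

$$\min\Big\{\frac kn,\ \frac{k}{m\log k},\ \frac{nk}{m^2\log k}\Big\}\qquad\text{and}\qquad \min\Big\{\frac kn,\ \sqrt{\frac{k\log(2+n/m)}{nm}},\ \frac{\sqrt k}{m}\Big\}.$$

The upper bounds hold for every $m$. The lower bounds hold for every $m\le n/1800$ and for at least a quarter of any $n$ consecutive values of $m$; some exceptional values are unavoidable. For large $k$, we also determine the order of the worst-case coefficient of $1/m^2$ for every fixed power mean with exponent below $1$.

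## 1 Introduction

The members of a citizens' assembly are chosen at random from a pool of volunteers, subject to demographic quotas. Modern selection algorithms optimize a distribution over feasible panels so that the volunteers' chances are as fair as the quotas permit [6]. The public cannot easily watch such a distribution being sampled. Flanigan, Kehne and Procaccia [7] therefore studied *uniform lotteries*, in which organizers publish $m$ panels and draw one by physical means. Anyone can then find a volunteer's chance by counting.

This transparency has a price, because all probabilities must be multiples of $1/m$. For Maximin, the smallest selection probability, [7] proves that the loss is $O(k/m)$ and can be $\Omega(\sqrt k/m)$. For Nash welfare, the geometric mean of the selection probabilities, it proves the upper bound

$$\frac km\cdot O\Big(\min\Big\{\sqrt{|\mathcal C|\log|\mathcal C|},\ \frac{k}{n_{\min}}+1\Big\}\Big).\tag{1.1}$$

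Here $\mathcal C$ is the set of feature vectors in the pool, and $n_{\min}$ is the multiplicity of the rarest one. No lower bound is given for Nash welfare, and the losses observed in that paper's experiments are thousands of times smaller than (1.1).

Later work has combined uniform lotteries with robustness to manipulation [2] and has analyzed lotteries made of independent samples [5]. The recent proof of the Komlós conjecture [9, 10] improves the worst-case guarantees of [7], by a routine substitution, to $O(\sqrt k/m)$ for Maximin and $O(k^{3/2}/m)$ for Nash welfare. These bounds leave the Nash rate open. They also leave open the Maximin rate when there are fewer listed panels than volunteers, which happens in one of the real instances of [7]. We ask:

> *How much fairness must a uniform lottery give up, as a joint function of the pool size, the panel size and the lottery size?*

**Results and Contributions.** Section 2 sets out the model, including the range of $m$ covered by our lower bounds. Section 3 gives two rounding theorems that allow different errors for different volunteers.

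Section 4.1 contains our main result, matching bounds for Nash welfare. The loss is always $O(k/(m\log k))$, which improves (1.1) for every feature structure. It decays quadratically once $m$ exceeds $n$. The factor $\log k$ belongs to the true answer. It measures how many volunteers can have very small probabilities before Nash welfare itself becomes small.

Section 4.2 gives matching bounds for Maximin, where the new regime is $m<n$. Section 4.3 treats all power means with exponent below $1$ as $m\to\infty$. The dependence on the panel size disappears exactly at the harmonic mean.

Several ingredients come from earlier work. Quadratic decay for a *fixed* smooth objective and instance is classical in the rounding of experimental designs [14, Ch. 12]. Our concern is the sharp worst case over instances. Convergence to Nash-optimal distributions has also been studied in approval-based apportionment [8]. Repeated halving is a standard use of discrepancy [12], and Reis and Rothvoss [15] use discrepancy to obtain error $O(\sqrt{\log(2+n/m)/m})$ for general vectors in a cube. Our signings rest on [9] and [1]. Our Maximin lower bounds build on the Walsh construction of [7] and on random constructions in the style of Klein and Young [11].

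## 2 Model

**Panel Selection.** An instance consists of a pool $[n]$ and a family $\mathcal K$ of feasible panels, each of size $k$. Every family of $k$-sets arises from quotas on suitable features [7, Lemma B.4], so we describe instances directly by $\mathcal K$. Throughout, $k\ge2$, $n\ge2k$, and every volunteer belongs to some feasible panel.

A distribution $p$ over $\mathcal K$ has *marginals* $\pi_i=\Pr_{P\sim p}[i\in P]$, which sum to $k$. An *$m$-lottery* $\bar p$ is the uniform distribution over a list of $m$ feasible panels, with repetitions allowed. Its marginals are denoted $\bar\pi$.

**Fairness Loss.** The two main objectives are
$$\mathrm{NW}(p)=\Big(\prod_i\pi_i\Big)^{1/n},\qquad \mathrm{Maximin}(p)=\min_i\pi_i.$$
Both are at most $k/n$. The *loss* of an instance under an objective $\mathcal F$ is $\max_p\mathcal F(p)-\max_{\bar p}\mathcal F(\bar p)$, where $\bar p$ ranges over all $m$-lotteries. Let $L_{\mathcal F}(n,k,m)$ be the largest loss over all instances with parameters $n$ and $k$.

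**The Range of Lottery Sizes.** Call a set of positive integers *$n$-ample* if it contains every $m\le n/1800$ and at least a quarter of any $n$ consecutive positive integers. Our matching lower bounds hold on $n$-ample sets, which may depend on $n$ and $k$.

They cannot hold for all $m$. For fixed $n,k$ there are finitely many instances, and we may fix an optimum $p^*$ for each. By Dirichlet's approximation theorem, along some sequence of $m$ all the numbers $mp^*_P$ approach integers. Along this sequence the Maximin loss is $o(1/m)$ and, by Lemma 4.2 below, the Nash loss is $o(1/m^2)$.

We write $\log$ for the base-two logarithm and $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. Implied constants are absolute, except in the results on power means.

## 3 Bounds on Individual Marginals

The guarantees of [7] pass through $\|\pi-\bar\pi\|_\infty$. We need bounds that are tighter for volunteers with smaller probabilities. Proofs for this section are in Appendix A.

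The first bound is a direct consequence of the Komlós theorem.

**Theorem 3.1.** *Let $p$ have marginals $\pi$, and let weights $w_i>0$ satisfy $\sum_{i\in P}w_i\le1$ for all $P\in\operatorname{supp}(p)$. For every $m$, some $m$-lottery supported within $\operatorname{supp}(p)$ satisfies*
$$|\bar\pi_i-\pi_i|\le\frac{11}{m\sqrt{w_i}}\qquad\text{for all } i.$$

The second is designed for short lists.

**Theorem 3.2.** *For every $p$ and $m$, some $m$-lottery satisfies*
$$\Big|\sqrt{\bar\pi_i+k/n}-\sqrt{\pi_i+k/n}\Big|\le55\sqrt{\frac{\ln(2+n/m)}m}\qquad\text{for all } i.$$

Both proofs start with a very long list and repeatedly discard half of it.

## 4 Tight Bounds on Fairness Loss

We now state the main results and describe the extremal instances. Complete proofs are in Appendix B.

### 4.1 Nash Welfare

**Theorem 4.1.** *For all $k\ge2$, $n\ge2k$ and $m\ge1$,*
$$L_{\mathrm{NW}}(n,k,m)=O\Big(\min\Big\{\frac kn,\ \frac{k}{m\log k},\ \frac{nk}{m^2\log k}\Big\}\Big).$$
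*For each such $n$ and $k$, a single instance attains this order for all $m$ in an $n$-ample set.*

The upper bound rests on two lemmas. The first uses the optimality condition behind [7, Lemmas 4.1 and 4.2] to show that rounding within the optimal support has no first-order cost. Define
$$\psi(x)=x-1-\ln x\ge0,\qquad \psi(0)=\infty.$$

**Lemma 4.2.** *Let $p^*$ be NW-optimal, with marginals $\pi$. Then $\sum_{i\in P}1/\pi_i\le n$ for all $P\in\mathcal K$, with equality on $\operatorname{supp}(p^*)$. In particular, $\pi_i\ge1/n$ for all $i$. Moreover, every lottery $\bar p$ satisfies*
$$\ln\frac{\mathrm{NW}(p^*)}{\mathrm{NW}(\bar p)}\ge\frac1n\sum_i\psi\Big(\frac{\bar\pi_i}{\pi_i}\Big),\tag{4.1}$$
*with equality if $\operatorname{supp}(\bar p)\subseteq\operatorname{supp}(p^*)$.*

Volunteers with small marginals are the most exposed to rounding. The second lemma says that when there are many of them, there is little welfare to lose.

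**Lemma 4.3.** *If $\ell$ volunteers have marginal at most $\sqrt k/n$ under a distribution $p$, then $\ell\cdot\mathrm{NW}(p)\le8k/\log k$.*

For long lists, we combine these lemmas with Theorem 3.1. For short lists, the danger is that someone appears on no listed panel, which makes Nash welfare zero. We sample most of the list from $p^*$ and reserve the rest for those who were missed.

The lower bound needs about $n/\log k$ volunteers whose optimal marginals are $\Theta(1/n)$. For $1\le a\le n/4+1$, the *escort instance* has $a$ *outsiders*, $k-1$ *escorts* and $R=n-k+1-a$ *regulars*. With $j=\lceil k/4\rceil$, a feasible panel consists of either

- one outsider and all the escorts, or
- any $j$ regulars and any $k-j$ escorts.

Every listed panel can serve at most one outsider, so each outsider forces a separate rounding error.

If the pool size is unrestricted, the simplest possible quotas already give the worst case.

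**Corollary 4.4.** *For every $m\ge k\ge2$,*
$$\sup_{n\ge2k}L_{\mathrm{NW}}(n,k,m)=\Theta\Big(\frac k{m\log k}\Big),$$
*and an instance with one binary feature attains this order.*

We also record an elementary quadratic bound with a small constant.

**Proposition 4.5.** *Given an NW-optimal $p^*$ and $m>2n$, one can efficiently find an $m$-lottery with*
$$\mathrm{NW}(\bar p)\ge\sqrt{1-4n^2/m^2}\cdot\mathrm{NW}(p^*).$$

For example, take the instance sf(a) of [7], where $n=312$ and $k=35$, and let $m=10{,}000$. Proposition 4.5 bounds the loss by $0.00022$. The guarantee of [7] is about $0.085$.

### 4.2 Maximin

**Theorem 4.6.** *For all $k\ge2$, $n\ge2k$ and $m\ge1$,*
$$L_{\mathrm{Maximin}}(n,k,m)=O\Big(\min\Big\{\frac kn,\ \sqrt{\frac{k\log(2+n/m)}{nm}},\ \frac{\sqrt k}m\Big\}\Big).$$
*For each such $n$ and $k$, a matching lower bound holds for all $m$ in an $n$-ample set.*

The upper bound follows from Section 3. For the lower bound, we form about $n/k$ blocks of volunteers and allow each panel to use only one block. Some block then receives only $O(mk/n)$ of the listed panels. It remains to design a block that so few panels cannot balance.

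For a sign matrix $A$, let $\Delta_A(t)$ be the minimum of $\|Ax\|_\infty$ over nonnegative integer vectors $x$ with sum $t$.

**Lemma 4.7.** *Let $t,r,h$ be positive integers with $r\le\lceil t/4\rceil$ and $h\ge25\cdot9^rt$. Some $A\in\{\pm1\}^{h\times2t}$ has zero row sums and satisfies $\Delta_A(t)\ge\sqrt{tr}/6$.*

### 4.3 Other Power Means

For $\rho<1$ with $\rho\ne0$, consider the objective $\big(\frac1n\sum_i\pi_i^\rho\big)^{1/\rho}$, extended continuously to zero marginals. Nash welfare is the case $\rho=0$, and Maximin is the limit $\rho\to-\infty$. Let $\Gamma_\rho(n,k)$ be the maximum, over instances, of $\limsup_{m\to\infty}(m^2\cdot\text{loss})$.

**Theorem 4.8.** *Fix a real $\rho<1$. For all sufficiently large $k$ and all $n\ge2k$, with constants depending only on $\rho$,*
$$\Gamma_\rho(n,k)=\begin{cases}\Theta\big(nk^{1/(1-\rho)}\big)&0<\rho<1,\\ \Theta(nk/\log k)&\rho=0,\\ \Theta\big(nk^{(1+\rho)/(1-\rho)}\big)&-1<\rho<0,\\ \Theta(n)&\rho\le-1.\end{cases}$$

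Escort instances attain these orders for $\rho>-1$, and block instances attain them for $\rho\le-1$.

## 5 Discussion

The two objectives respond differently to a longer list. Once $m$ exceeds $n$, drawing one more decimal digit improves the Maximin guarantee tenfold and the Nash guarantee a hundredfold. The quadratic rate offers an explanation for the very small Nash losses observed in [7].

Our results have two limitations. The constants are not optimized, and we prove Theorems 3.1 and 3.2 only as existence statements. Also, apart from Corollary 4.4, our lower bounds rely on the general realization lemma of [7], which uses many features. They rule out better general guarantees in terms of $n$, $k$ and $m$, but leave room for guarantees that exploit the structure of real quotas.

## References

[1] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

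[2] C. Baharav and B. Flanigan. Fair, manipulation-robust, and transparent sortition. arXiv:2406.15009, 2024.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

[5] G. de Azevedo and P. Gölz. Maximally random sortition. arXiv:2604.02712, 2026.

[6] B. Flanigan, P. Gölz, A. Gupta, B. Hennig, and A. D. Procaccia. Fair algorithms for selecting citizens' assemblies. *Nature*, 596:548–552, 2021.

[7] B. Flanigan, G. Kehne, and A. D. Procaccia. Fair sortition made transparent. In *NeurIPS*, 2021.

[8] P. Gölz and H. Yaghoubizade. Approval-based apportionment: Like portioning, approximately like committee voting. arXiv:2608.27605, 2026.

[9] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

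[10] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

[11] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

[12] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 1986.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[14] F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.

[15] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.

[16] G. Smirnov. Optimal discrepancy for triangles. arXiv:2610.00375, 2026.

## A Omitted Proofs from Section 3

### A.1 Signing Tools

We use the following two results.

**Komlós theorem** [9, Theorem 1.1]. *Any finite family of vectors of Euclidean norm at most $1$ has a signed sum of $\ell_\infty$-norm less than $7.6$.*

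**Fisher information criterion** [1, Proposition 3.2], derived there from [9, Corollary 2.3]. *Let $S\subseteq\mathbb R^M$ be open, convex and symmetric about $0$. Let $f\in W^{1,1}(\mathbb R^M)$ be a probability density vanishing outside $S$. Suppose that $J(f):=\int_{f>0}\nabla f\,\nabla f^{\mathsf T}/f\preceq G$, with $G$ positive definite. Then any finite family of vectors with $v_j^{\mathsf T}Gv_j<1/9$ has a signed sum in $S$.*

The next lemma applies the tilted-Gaussian method of [1]; see also [16]. We claim no novelty for the method.

**Lemma A.1.** *Let $a_i\in\mathbb R^M$ be finitely many nonzero vectors, let $s_i=\|a_i\|_2^2$, and let $b_i>0$. Suppose that*
$$\sum_i\frac{a_{ij}^2}{b_i^2}\,e^{-b_i^2/(2s_i)}\le1\qquad\text{for all } j\in[M].$$
*Then some $\varepsilon\in\{\pm1\}^M$ satisfies $|\langle a_i,\varepsilon\rangle|\le16b_i$ for all $i$.*

*Proof.* For $|y|<2$, put $z=\max\{|y|-1,0\}$, $g(y)=(1-z^2)^3$ and $\phi=-\ln g$. Set $g=0$ elsewhere. Then $g$ is even and log-concave, and $g'$ is Lipschitz. We have $\phi''=0$ for $|y|<1$, and $\phi''=6(1+z^2)/(1-z^2)^2$ for $1<|y|<2$. Thus $\phi''$ is nondecreasing in $|y|$, and $g\phi''\le6$.

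Let $S=\{x:|\langle a_i,x\rangle|<2b_i\text{ for all }i\}$, and let $X$ have density
$$f(x)\propto e^{-\|x\|_2^2/2}\prod_ig(\langle a_i,x\rangle/b_i).$$
Write $f=e^{-V}$ on $S$, so that $\nabla^2f=(\nabla V\nabla V^{\mathsf T}-\nabla^2V)f$ almost everywhere on $S$. Since $f\in W^{2,1}$, the integral of $\nabla^2f$ is zero. The bound $g\phi''\le6$ makes $f\nabla^2V$ integrable. Hence
$$J(f)=\mathbb E\,\nabla^2V(X)=I+\sum_i\frac{a_ia_i^{\mathsf T}}{b_i^2}\,\mathbb E\,\phi''(\langle a_i,X\rangle/b_i).$$

The density of $\langle a_i,X\rangle$ is proportional to $e^{-y^2/(2s_i)}g(y/b_i)H(y)$, where
$$H(y)=\int_{a_i^\perp}e^{-\|v\|_2^2/2}\prod_{l\ne i}g\big(\langle a_l,v+ya_i/s_i\rangle/b_l\big)\,dv.$$
The function $H$ is even. It is log-concave because marginals of log-concave functions are log-concave [13]. It is therefore nonincreasing in $|y|$. By Chebyshev's association inequality, deleting the factor $H$ can only increase the mean of $\phi''$. This gives
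$$\mathbb E\,\phi''(\langle a_i,X\rangle/b_i)\le\frac{6\int_{b_i}^{2b_i}e^{-y^2/(2s_i)}dy}{\int_0^{b_i}e^{-y^2/(2s_i)}dy}\le6e^{-b_i^2/(2s_i)}.$$

So $J(f)$ is positive definite, with diagonal entries at most $7$. As $7/64<1/9$, the criterion applies to the vectors $e_j/8$. It gives $\varepsilon$ with $\varepsilon/8\in S$. □

### A.2 Halving

Start with a list of $2^Jm$ panels from $\operatorname{supp}(p)$. For large $J$, we can make its marginals arbitrarily close to $\pi$.

To halve a list of length $2M$, split it into pairs $(P_j,Q_j)$ and set
$$a_{ij}=\mathbb 1[i\in P_j]-\mathbb 1[i\in Q_j].$$
Given signs $\varepsilon$, keep $P_j$ if $\varepsilon_j=1$ and keep $Q_j$ otherwise. Marginal $i$ changes by exactly $\langle a_i,\varepsilon\rangle/(2M)$. We do this for $M=2^{J-1}m,\dots,2m,m$.

*Proof of Theorem 3.1.* Each vector $(\sqrt{w_i}\,a_{ij})_i$ has norm at most $\sqrt2$. By the Komlós theorem, we can choose signs so that each marginal $i$ changes by at most $7.6\sqrt2/(2M\sqrt{w_i})$. These changes sum to less than $10.8/(m\sqrt{w_i})$. For large $J$, the remaining slack covers the initial error. □

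*Proof of Theorem 3.2.* Let $q=k/n$ and $L_M=\ln(2+n/M)$, and let $\pi'$ be the marginals of the current list of length $2M$. Ignore rows with $a_i=0$, and set $b_i^2=4M(\pi_i'+q)L_M$. Since $s_i\le2M\pi'_i$,
$$e^{-b_i^2/(2s_i)}\le\frac Mn,\qquad b_i^{-2}\le\frac n{4MkL_M}.$$
Each column has at most $2k$ nonzero entries, so the sum in Lemma A.1 is at most $1/(2L_M)\le1$.

The resulting halving changes $\pi_i'$ by at most $16\sqrt{(\pi_i'+q)L_M/M}$. It therefore changes $\sqrt{\pi_i'+q}$ by at most $16\sqrt{L_M/M}\le16\sqrt{L_m/M}$. Summing over $M$ proves the claim, because $16/(1-2^{-1/2})<55$. □

## B Omitted Proofs from Section 4

The lower bounds use the following observation.

**Lemma B.1.** *If $0<\theta\le1/2$, then infinitely many $m$ satisfy $\|m\theta\|_{\mathbb Z}\ge1/8$. If also $\theta\ge1/n$, then at least a quarter of any $n$ consecutive integers do.*

*Proof.* Let $d=\lceil1/(4\theta)\rceil$. Then $d\theta\in[1/4,3/4]$, so every pair $\{m,m+d\}$ contains an integer with the stated property. If $\theta\ge1/n$, then $d\le n/2$. A window of $n$ integers then contains at least $n/2$ such pairs, and each integer lies in at most two of them. □

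### B.1 Nash Welfare

*Proof of Lemma 4.2.* The optimal marginals are positive, since every volunteer is on some feasible panel. Moving $p^*$ toward a panel $P$ changes $\sum_i\ln\pi_i$ at rate $\sum_{i\in P}1/\pi_i-n$. This rate is at most zero, and its mean over $P\sim p^*$ is zero. This proves the first assertion.

Put $x_i=\bar\pi_i/\pi_i$. Averaging the first assertion over $P\sim\bar p$ gives $\sum_ix_i\le n$, with equality under the support condition. Now sum the identity $-\ln x_i=\psi(x_i)+1-x_i$. □

*Proof of Lemma 4.3.* Assume $\mathrm{NW}(p)>0$, and let $D=\frac1n\sum_i\psi(n\pi_i/k)$. Since $\sum_i\pi_i=k$, we have $\mathrm{NW}(p)=(k/n)e^{-D}$.

The function $\tau\mapsto\psi(2^{-\tau/2})$ is convex, vanishes at $0$, and exceeds $1/20$ at $1$. Hence $\psi(k^{-1/2})\ge(\log k)/20$. As $\psi$ decreases on $(0,1]$, we get $\ell\le20nD/\log k$. Therefore
$$\ell\cdot\mathrm{NW}(p)\le\frac{20k\,De^{-D}}{\log k}\le\frac{8k}{\log k}.\qquad\square$$

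*Proof of Theorem 4.1, upper bound.* Let $p^*$ be optimal, with marginals $\pi$ and welfare $W$. The loss is at most $W\le k/n$. With $\ell$ as in Lemma 4.3, set $\Lambda=\ell+n/\log k$. Then
$$W\Lambda\le9k/\log k.\tag{B.1}$$
We use the elementary inequality $\psi(x)\le(x-1)^2$ for $x\ge1/2$.

**Case 1: $m\ge22n$.** By Lemma 4.2, Theorem 3.1 applies with $w_i=1/(n\pi_i)$. It gives
$$\Big|\frac{\bar\pi_i}{\pi_i}-1\Big|\le\frac{11}m\sqrt{\frac n{\pi_i}}\le\frac{11n}m\le\frac12.$$
Equality holds in (4.1), so
$$\ln\frac W{\mathrm{NW}(\bar p)}\le\frac{121}{m^2}\sum_i\frac1{\pi_i}\le\frac{121}{m^2}\Big(n\ell+\frac{n^2}{\sqrt k}\Big)\le\frac{242\,n\Lambda}{m^2}.$$
By (B.1), the loss is $O(nk/(m^2\log k))$. In this case that is also $O(k/(m\log k))$.

**Case 2: $m<22n$.** It suffices to bound the loss by $O(W\Lambda/m)$. This is $O(k/(m\log k))$ by (B.1), and in this case also $O(nk/(m^2\log k))$.

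For a binomial variable $X$ with mean $\lambda>0$, define
$$Z=\begin{cases}\psi(X/\lambda)&X\ge1,\\1+\ln(1+\lambda)&X=0.\end{cases}$$
Then
$$Z\ge\mathbb 1[X=0],\qquad\ln\frac{\max\{X,1\}}\lambda\ge\frac X\lambda-1-Z.\tag{B.2}$$

We claim that $\mathbb EZ\le C_1\min\{1,1/\lambda\}$ for an absolute constant $C_1\ge1$. If $\lambda\le1$, this follows from $Z\le X/\lambda+2$. Suppose $\lambda>1$. The event $X\ge\lambda/2$ contributes at most $\mathbb E(X/\lambda-1)^2\le1/\lambda$. Its complement has probability at most $e^{-\lambda/8}$ by the Chernoff bound, and there $Z\le1+\ln(1+\lambda)$. The claim follows.

Let $C=10C_1$. If $m<2C\Lambda$, the loss is at most $W\le2CW\Lambda/m$, and we are done. Otherwise $m\ge n/\log k$, and $t:=m-\lfloor C\Lambda\rfloor\ge m/2$. Draw $t$ panels independently from $p^*$. Let $X_i$ count those containing $i$, let $\lambda_i=t\pi_i$, and define $Z_i$ as above. Using $\log^2k\le5\sqrt k$,
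$$\mathbb E\sum_iZ_i\le C_1\Big(\ell+\frac{2n^2}{m\sqrt k}\Big)\le C_1\Big(\ell+\frac{2n\log k}{\sqrt k}\Big)\le C\Lambda.$$

Fix an outcome with $\sum_iZ_i\le C\Lambda$. By (B.2), at most $\lfloor C\Lambda\rfloor$ volunteers were missed. Add a feasible panel for each of them, and complete the list to length $m$ arbitrarily. Then $\bar\pi_i\ge\max\{X_i,1\}/m$.

Every sampled panel has $\sum_{i\in P}1/\pi_i=n$, so $\sum_iX_i/\lambda_i=n$. Summing the second inequality in (B.2) therefore gives
$$\frac{\mathrm{NW}(\bar p)}W\ge\frac tm\,e^{-C\Lambda/n}\ge1-\frac{C\Lambda}m-\frac{C\Lambda}n\ge1-\frac{23C\Lambda}m.\qquad\square$$

*Proof of Theorem 4.1, lower bound.* Consider an escort instance. It is well defined, because $R\ge n/4\ge k/2$ implies $R\ge j$.

By strict concavity of $\sum_i\ln\pi_i$, the optimal marginals are unique, and hence constant on each of the three groups. Let $\beta\in(0,1)$ be the probability that the panel contains an outsider. The marginals of outsiders, escorts and regulars are, respectively,
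$$\theta=\frac\beta a,\qquad z=\frac{k-j+\beta(j-1)}{k-1},\qquad y=\frac{j(1-\beta)}R.\tag{B.3}$$
Every $\beta\in[0,1]$ is attainable with marginals of this form. Since $j-1\le(k-1)/4$, we always have $z\ge3/4$.

The optimal $\beta$ satisfies $a/\beta+(j-1)/z=R/(1-\beta)$. Multiplying by $1-\beta$ and rearranging gives
$$\frac1\theta=n-k+1-\frac{(1-\beta)(j-1)}z\ \ge\ n-\frac{4(k-1)}3\ \ge\ \frac{n+4}3.$$
Thus $1/n\le\theta\le\min\{3/n,1/2\}$.

Now take $a=\lceil n/(4\log k)\rceil$. At $\beta=1/2$, outsiders have marginal at least $1/n$, and everyone else has marginal at least $k/(8n)$. Since $k^{a/n}\le2^{1/4}k^{1/(2k)}\le2$, the optimal welfare satisfies
$$W\ge\frac k{8n}\,k^{-a/n}\ge\frac k{16n}.$$

Fix any $m$-lottery. If it misses a volunteer, it loses all of $W$. Otherwise, let $E=\ln(W/\mathrm{NW}(\bar p))$. For each outsider $i$, the ratio $x_i=\bar\pi_i/\pi_i$ is a positive integer multiple of $1/(m\theta)$.

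- Suppose $m\le n/6$. Then $x_i\ge n/(3m)\ge2$. Since $\psi(x)\ge x/7$ for $x\ge2$, inequality (4.1) gives $E\ge a/(21m)\ge n/(84m\log k)$.
- Suppose $m>n/6$ and $\|m\theta\|_{\mathbb Z}\ge1/8$. Then $|x_i-1|\ge\eta:=n/(24m)$. Since $\eta<1/4$, we have $\psi(x_i)\ge\eta^2/3$. Inequality (4.1) gives $E\ge\eta^2/(12\log k)$.

The lottery loses $W(1-e^{-E})\ge\frac k{32n}\min\{1,E\}$, which has the required order in both cases. By Lemma B.1, these values of $m$ form an $n$-ample set. □

*Proof of Corollary 4.4.* The upper bound is part of Theorem 4.1. For the lower bound, let $s=\lceil\log k\rceil$. Give exactly one seat to a group of $m+1$ volunteers, and $k-1$ seats to a second group of $s(m+1)$ volunteers. Uniform selection within each group has Nash welfare
$$\frac1{m+1}\Big(\frac{k-1}s\Big)^{s/(s+1)}\ge\frac{k-1}{2s(m+1)}.$$
Every $m$-lottery misses someone in the first group, so its Nash welfare is zero. □

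*Proof of Proposition 4.5.* We run the Beck–Fiala procedure [3] on $mp^*$, with weights $w_i=1/(n\pi_i)$. Call a panel *floating* if its current coordinate is not an integer. Call $i$ *protected* if it lies on more than $2/w_i$ floating panels.

If $s>0$ panels are floating, then $s\ge2$, because the coordinates sum to $m$. Each floating panel has total weight $1$, so fewer than $s/2$ volunteers are protected. Preserving their counts and the total therefore imposes fewer than $s$ linear equations on the floating coordinates. Move along a nonzero solution until another coordinate first becomes an integer, and repeat.

Each coordinate stays within its original unit interval. So after $i$ ceases to be protected, its count changes by at most $2/w_i=2n\pi_i$. The final ratios $\bar\pi_i/\pi_i$ thus lie in $[1-2n/m,\,1+2n/m]$. Their mean is $1$ by Lemma 4.2. By concavity, their mean logarithm is at least $\frac12\ln(1-4n^2/m^2)$. □

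### B.2 Maximin

*Proof of Lemma 4.7.* Generate each row independently. Choose a uniform perfect matching of the $2t$ columns, and give each pair opposite signs in a uniformly random order.

Fix a nonnegative integer vector $x$ with sum $t$. For one row, let $Z$ be its inner product with $x$, and let $Y=\sum_{uv}|x_u-x_v|\le t$, where the sum is over matched pairs. At least $t$ coordinates of $x$ vanish, so each nonzero coordinate is matched to a zero with probability at least $1/2$. Thus $\mathbb EY\ge t/2$, and $\Pr[Y\ge t/4]\ge1/3$.

Condition on a matching with $Y\ge t/4$. Then $Y\ge r$, and $Z$ is a sum of independent random signs with nonnegative integer weights totalling $Y$. Replacing a sign of weight $w$ by $w$ independent unit signs cannot increase the mean of a convex function. After doing so, we count only the monomials in which $r$ distinct signs each appear twice. This gives
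$$\mathbb EZ^{2r}\ge\binom Yr\frac{(2r)!}{2^r}\ge\Big(\frac{2Yr}{e^2}\Big)^r.$$

Bonami's inequality [4] states that weighted sums of independent signs satisfy $\|Z\|_v\le\sqrt{(v-1)/(u-1)}\,\|Z\|_u$ for $1<u\le v$. Hence $\mathbb EZ^{4r}\le9^r(\mathbb EZ^{2r})^2$. By the Paley–Zygmund inequality, $Z^{2r}\ge\frac12\mathbb EZ^{2r}$ with conditional probability at least $9^{-r}/4$. On this event, $|Z|\ge\sqrt{Yr}/e\ge\sqrt{tr}/6$.

Each row therefore succeeds for $x$ with probability at least $9^{-r}/12$. There are $\binom{3t-1}t\le8^t$ choices of $x$. The probability that all rows fail for some $x$ is at most $8^t\exp(-h9^{-r}/12)\le8^te^{-25t/12}<1$. □

*Proof of Theorem 4.6, upper bound.* Let $\mu\le k/n$ be the optimal value. The loss is at most $\mu$. Theorem 3.1 with $w_i=1/k$ bounds it by $11\sqrt k/m$. Finally, let $\eta$ be the right side of Theorem 3.2. That theorem gives $\sqrt{\bar\pi_i+k/n}\ge\sqrt{\mu+k/n}-\eta$ for all $i$, and hence $\bar\pi_i\ge\mu-2\eta\sqrt{2k/n}$. □

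*Proof of Theorem 4.6, lower bound.* Let $B=\lceil n/(2k)\rceil\le n/k$. Take a sign matrix $A$ with zero row sums and $h\le(k+1)/3$ rows.

The *block instance* has $B$ blocks, each containing two volunteers $i^+,i^-$ for every row $i$. The other $n-2hB$ volunteers are *fillers*. To form a feasible panel, choose a block and a column $c$. From that block, take $i^+$ if $A_{ic}=1$ and take $i^-$ otherwise. Then add any $k-h$ fillers.

There are enough fillers. This is clear if $B=1$. If $B\ge2$, then $n\ge2k(B-1)+1$, so
$$n-2hB-(k-h)\ge(k+1-3h)+2(B-2)(k-h)\ge0.$$

Making all choices uniformly gives every block member marginal $1/(2B)$. Fillers get $(k-h)/(n-2hB)\ge1/(2B)$, because $2Bk\ge n$. So the optimum is at least $1/(2B)$.

In any $m$-lottery, some block is used at most $t=\lfloor m/B\rfloor$ times. Add uses until there are exactly $t$, which can only increase its members' counts. If $x$ records the columns used, then $i^\pm$ appears $(t\pm(Ax)_i)/2$ times. Therefore
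$$\text{loss}\ge\frac{(m/B-t)+\Delta_A(t)}{2m}.\tag{B.4}$$
We apply this with two choices of $A$.

**Walsh blocks.** Let $T$ be the largest power of two with $T-1\le(k+1)/3$, so that $\max\{2,k/6\}\le T\le k$. Let $A$ be the $T\times T$ Walsh matrix without its all-ones row. Put $\theta=1/(TB)\in[1/n,1/2]$, $\ s=t\bmod T$ and $\gamma=m/B-t$.

By orthogonality, every integer vector $x$ with sum $t$ satisfies
$$\|Ax\|_2^2=T\|x\|_2^2-t^2\ge s(T-s).$$
Hence $\Delta_A(t)^2\ge\min\{s,T-s\}/2$.

Suppose $\|m\theta\|_{\mathbb Z}\ge1/8$. The fractional part of $m\theta$ is $(s+\gamma)/T$, so $s+\gamma\ge T/8$ and $T-s\ge T/8$. If $s\ge1$, then $s\ge T/16$, and $\Delta_A(t)\ge\sqrt{T/32}$. If $s=0$, then $\gamma\ge T/8\ge\sqrt{T/32}$. Either way, (B.4) is $\Omega(\sqrt k/m)$. By Lemma B.1, this covers a quarter of any $n$ consecutive values of $m$.

**Random blocks.** Let $m\le n/1800$. If $t=0$, the Walsh instance already loses at least $1/(2B)\ge k/(2n)$. Otherwise $mk/(2n)\le t\le2mk/n$. Set
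$$h=\Big\lfloor\frac{k+1}3\Big\rfloor\ge\frac k4,\qquad r_0=\Big\lfloor\log_9\frac n{200m}\Big\rfloor\ge1,\qquad r=\min\{r_0,\lceil t/4\rceil\}.$$
Then $h/t\ge n/(8m)\ge25\cdot9^r$, so we may take $A$ from Lemma 4.7. Since $r_0=\Omega(\log(2+n/m))$, inequality (B.4) gives
$$\text{loss}\ge\frac{\sqrt{tr}}{12m}=\Omega\Big(\min\Big\{\frac kn,\ \sqrt{\frac{k\log(2+n/m)}{nm}}\Big\}\Big).\qquad\square$$

### B.3 Other Power Means

*Proof of Theorem 4.8.* The case $\rho=0$ follows from Theorem 4.1, so assume $\rho\ne0$.

Fix an instance. Maximizing the power mean is equivalent to maximizing $\sum_i\pi_i^\rho/\rho$. This function is strictly concave, and its partial derivatives tend to infinity at zero. The optimal marginals $\pi$ are therefore unique and positive. Let $W\le k/n$ be the optimal value, and define
$$u_i=\frac W{\pi_i},\qquad w_i=\frac{\pi_i^{\rho-1}}{nW^\rho}=\frac{u_i^{1-\rho}}{nW},\qquad\kappa=k^{1/(1-\rho)}.$$
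As in Lemma 4.2, optimality gives $\sum_{i\in P}w_i\le\sum_iw_i\pi_i=1$ for all feasible $P$, with equality on the optimal support.

Put $\delta=\bar\pi-\pi$ and $\sigma=-\sum_iw_i\delta_i$. Then $\sigma\ge0$, with equality for lotteries within the optimal support. Expanding $\sum_i\bar\pi_i^\rho$ to second order shows that, as $\delta\to0$, the lottery loses
$$(1+o(1))\Big(W\sigma+\frac{1-\rho}2\sum_iu_iw_i\delta_i^2\Big).\tag{B.5}$$
By uniqueness and continuity, the best $m$-lotteries have $\delta\to0$ as $m\to\infty$.

**Upper bounds.** Theorem 3.1 and (B.5) give $\limsup_m(m^2\cdot\text{loss})=O(\sum_iu_i)$. Since $w_i\le1$ and $nW\le k$, we have $u_i\le\kappa$. Also $\sum_iu_i^{-\rho}=n$. Hence $\sum_iu_i\le n\kappa$ for $\rho>0$, and $\sum_iu_i\le n\kappa^{1+\rho}$ for $-1<\rho<0$. For $\rho\le-1$, Jensen's inequality gives $\sum_iu_i\le n$.

**Lower bounds for $\rho>-1$.** Take an escort instance with $k\ge12$. Its optimal marginals have the form (B.3), and stationarity in $\beta$ reads
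$$\theta^{\rho-1}=jy^{\rho-1}-(j-1)z^{\rho-1}.$$
Here $y\le j/R\le5/8$ and $z\ge3/4$. So $\theta^{\rho-1}=\Theta(ky^{\rho-1})$, that is, $\theta=\Theta(y/\kappa)$. The equality $\sum_{i\in P}w_i=1$ for a supported panel with no outsider gives
$$nW^\rho=jy^{\rho-1}+(k-j)z^{\rho-1}=\Theta(ky^{\rho-1}).$$
Thus every outsider has $w_i=\Theta(1)$. These constants do not depend on $a$.

Since $y=O(k/n)$, we have $\beta=a\theta\le Cak/(n\kappa)$ for some $C=C(\rho)\ge1$. Choose
$$a=\Big\lceil\frac{n\min\{1,\kappa^\rho\}}{4C}\Big\rceil.$$
Using $k=\kappa^{1-\rho}$, we get $\beta\le1/4+C/\kappa\le1/2$ for large $k$. Then $y$ and $W$ are both $\Theta(k/n)$, and every outsider has $u_i=\Theta(\kappa)$.

By Lemma B.1, for infinitely many $m$ every lottery has $|\delta_i|\ge1/(8m)$ for all outsiders. So (B.5) gives $\Gamma_\rho=\Omega(a\kappa)$, which matches the upper bound.

**Lower bound for $\rho\le-1$.** Take the Walsh block instance. Every panel contains $T-1$ block members, so by concavity each block member has optimal marginal $1/(2B)$. Moreover $k/(2n)\le1/(2B)\le W\le k/n$. Hence block members have $u_iw_i=\Theta(1/k)$.

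Let $\theta=1/(TB)$, and take one of the infinitely many $m$ with $\|m\theta\|_{\mathbb Z}\ge1/8$. For any block, let $x$ record its column counts, and put $x'=x-m\theta\mathbf 1$. Every entry of $x'$ has absolute value at least $1/8$. The members of the block satisfy $m\delta_{i^\pm}=(\langle\mathbf 1,x'\rangle\pm(Ax')_i)/2$. By orthogonality,
$$m^2\sum_{v\text{ in the block}}\delta_v^2\ \ge\ \frac{\langle\mathbf 1,x'\rangle^2+\|Ax'\|_2^2}2=\frac{T\|x'\|_2^2}2\ \ge\ \frac{T^2}{128}.$$
Summing over the $B$ blocks in (B.5) gives $\Gamma_\rho=\Omega(BT^2/k)=\Omega(n)$. □
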